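# Lifted affine decision rules are nearly worst-case optimal among compact semidefinite robust counterparts under symmetric uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract:** Penalties, valid inequalities, nonlinear decision rules and copositive hierarchies have all been proposed to make affine decision rules less conservative. We determine how much such models can gain in the worst case. We consider two-stage robust linear programs with fixed recourse, in which the coefficients of the uncertain parameters are affine in the first-stage decisions. The uncertainty set $\mathcal U\subset\mathbb R^n$ is any convex body that is invariant under permutations and sign changes. Conservatism is measured by the factor by which $\mathcal U$ must be inflated. We give an explicit number $\kappa_*(\mathcal U)$, equal to $\sqrt n$ for boxes and Euclidean balls and to $\min(\Gamma,\sqrt n)$ for an integer budget $\Gamma$. Two lifted affine rules attain it up to logarithmic factors. Our main result is a converse for all linear, second-order cone and semidefinite models. For each fixed $\varepsilon>0$ and large $n$, there is a simple-recourse problem of size polynomial in $n$ on which every such model with factor at most $n^{-\varepsilon}\kappa_*(\mathcal U)$ has size at least $\exp(n^{\varepsilon/5})$. No complexity assumption is used.

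**Keywords:** Two-stage robust optimization, affine decision rules, linearized robust counterpart, semidefinite extension complexity, tightness factor

## 1 Introduction

In a two-stage robust problem, a plan $x$ is fixed first, and a recourse decision $y$ is chosen once a perturbation $\zeta\in\mathbb R^n$ has been observed. If the nominal scenario is placed at the origin and the worst-case objective is moved into the constraints, the problem reads

$$\text{(ARO)}\qquad \text{maximize } c^\top x\quad\text{subject to } x\in\mathcal X\cap\mathcal F(1),$$

where

$$\mathcal F(\rho):=\{x \mid \forall\zeta\in\rho\,\mathcal U,\ \exists y:\ By+\Psi(x)\zeta\le b(x)\}.\tag{1}$$

The matrix $B$ has $\bar m$ rows, and $\Psi$ and $b$ are affine in $x$. Since $\mathcal F(1)$ is intractable in general, one replaces it with a tractable subset. The affinely adjustable robust counterpart (AARC) of Ben-Tal et al. (2004) does so by requiring $y$ to be affine in $\zeta$.

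Ardestani-Jaafari and Delage (2019) showed that, for polyhedral $\mathcal U$, AARC coincides with a linearization of the adversary's bilinear problem, the linearized robust counterpart (LRC). They tightened it with linear inequalities (MLRC) and conic inequalities (SDP-LRC), and placed these models in a copositive hierarchy. Other refinements use lifted rules (Chen and Zhang 2009), polynomial rules (Bertsimas et al. 2011) or other copositive programs (Hanasusanto and Kuhn 2018, Xu and Burer 2018).

Worst-case guarantees for affine rules are known for covering problems (Bertsimas and Goyal 2012, El Housni and Goyal 2021, El Housni et al. 2021). The refinements are mostly supported by dominance results and experiments. One would like to know whether any of them, or any compact model yet to be found, has a substantially better guarantee for (1). The following problem is enough to answer this question.

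**Example 1 (Overtime problem)** *There are $2m$ resources. The plan $x=(Z,w,t)$ gives resource $a$ an exposure $Z_a\in\mathbb R^n$ to the perturbation and a spare capacity $w_a$. It also sets a limit $t$ on total overtime. The recourse constraints are*

$$y_a\ge Z_a^\top\zeta-w_a,\qquad y_a\ge0,\qquad \sum_a y_a\le t.\tag{2}$$

*Thus $x\in\mathcal F(\rho)$ if and only if $\sum_a(Z_a^\top\zeta-w_a)^+\le t$ for all $\zeta\in\rho\,\mathcal U$. This is the overtime term of the surgery block allocation problem of Denton et al. (2010), without its assignment constraints. For fixed $Z$, it is the shortage term of a multi-item newsvendor with correlated demands. Such sums of maxima are studied by Gorissen and den Hertog (2013) and Ardestani-Jaafari and Delage (2016).*

Following Ben-Tal et al. (2009), we say that a set $\mathcal M$ has *tightness factor* $\kappa\ge1$ if

$$\mathcal F(\kappa)\subseteq\mathcal M\subseteq\mathcal F(1).$$

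Such a set contains only robust plans, and it contains every plan that withstands perturbations $\kappa$ times larger. For uncertainty sets that are invariant under permutations and sign changes, our contributions are as follows.

- We define a number $\kappa_*(\mathcal U)$ and show that a model made of two lifted affine rules has tightness factor $O(\kappa_*(\mathcal U)\ln^3(\bar mn))$ on every problem (1).
- We prove that, on Example 1 with polynomially many resources, improving on $\kappa_*(\mathcal U)$ by a factor $n^\varepsilon$ requires a semidefinite model of size $\exp(n^{\varepsilon/5})$. The auxiliary variables and constraints of the model are arbitrary. This is our main result, and we know of no earlier bound of this kind for semidefinite robust counterparts.
- For budgeted sets, we deduce that MLRC with penalties determined by the recourse data, SDP-LRC, and the first $n^{\varepsilon/6}$ levels of Parrilo's copositive hierarchy all fail to gain a factor $n^\varepsilon$. For these models the conclusion holds even when $\Psi$ is constant.

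Section 2 defines $\kappa_*$ and gives the guarantee for affine rules. Section 3 proves the lower bound, and Section 4 applies it to existing models. Section 5 discusses its scope and its relation to recent work. Appendix A contains one deferred proof.

## 2 The tightness factor of lifted affine rules

We make one assumption on the uncertainty set.

**Assumption 1** *The set $\mathcal U\subset\mathbb R^n$, $n\ge2$, is compact and convex, has nonempty interior, and is invariant under permutations and sign changes of the coordinates.*

Let $r_p:=\max_{\zeta\in\mathcal U}\|\zeta\|_p$ and $h_s:=\max_{\zeta\in\mathcal U}(\zeta_1+\dots+\zeta_s)$, and define

$$\kappa_*(\mathcal U):=\max_{1\le s\le n}\ \frac{h_s}{\max\big(r_\infty,\ r_2\sqrt{s/n}\big)}.\tag{3}$$

The choice $s=1$ and the bound $h_s\le\min(r_1,r_2\sqrt s)$ give

$$1\le\kappa_*\le\min(r_1/r_\infty,\sqrt n).\tag{4}$$

The upper bound is attained by every set in Table 1.

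**Table 1:** Values of $\kappa_*$.

| Uncertainty set | $\kappa_*$ | Maximizing $s$ |
|---|---|---|
| $\lVert\zeta\rVert_\infty\le1$, $\lVert\zeta\rVert_1\le\Gamma$, with $\Gamma\in\{1,\dots,n\}$ | $\min(\Gamma,\sqrt n)$ | $\Gamma$ |
| $\lVert\zeta\rVert_\infty\le1$, $\lVert\zeta\rVert_2\le\gamma$, with $1\le\gamma\le\sqrt n$ | $\sqrt n$ | $n$ |
| $\lVert\zeta\rVert_p\le1$, with $1\le p\le\infty$ | $n^{\min(1/2,\,1-1/p)}$ | $n$ |

Averaging a maximizer of $h_s$ over permutations of its first $s$ coordinates, and over sign changes of the others, shows that $(h_s/s)(e_1+\dots+e_s)\in\mathcal U$. By symmetry and convexity,

$$\frac{h_s}{s}\,\{\zeta\mid\|\zeta\|_\infty\le1,\ \|\zeta\|_1\le s\}\subseteq\mathcal U.\tag{5}$$

**Definition 1** *A semidefinite model of size $M$ is a set*

$$\mathcal M=\{x\mid\exists x':\ \mathcal L(x,x')\succeq0,\ \mathcal E(x,x')=0\},$$

*where $\mathcal L$ and $\mathcal E$ are affine maps and $\mathcal L$ takes values in the symmetric matrices of order $M$.*

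Linear and second-order cone programs are special cases. The coefficients can be any real numbers and need not be computable.

Lifted affine rules write $\zeta=\delta^+-\delta^-$ and let $y$ be affine in $\delta=(\delta^+,\delta^-)\in\mathbb R^{2n}_+$. Put $\hat\Psi:=[\Psi,\,-\Psi]$. For $p\in\{1,2\}$ and $\theta>0$, let $\mathcal A_p(\theta)$ be the set of $x$ for which some $(y,Y)$ satisfies

$$B(y+Y\delta)+\hat\Psi(x)\delta\le b(x)\qquad\forall\,\delta\ge0\text{ with }\|\delta\|_p\le\theta.\tag{6}$$

Row $i$ of (6) says that $\theta$ times the dual norm of $(\hat\Psi(x)+BY)_{i:}^+$ is at most $(b(x)-By)_i$. Hence $\mathcal A_p(\theta)$ is a semidefinite model of size $O(\bar mn)$.

**Lemma 1** *Given Assumption 1, let $\ell:=\ln(128(\bar m+1)n^4)$. Then*

$$\mathcal F(\theta/r_\infty)\subseteq\mathcal A_1(\theta),\qquad \mathcal F(24\ell^2\sqrt n\,\theta/r_2)\subseteq\mathcal A_2(\theta).$$

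The proof rounds a solution of the linearized adversarial problem and is given in Appendix A.

**Proposition 1** *Given Assumption 1, let $\nu:=(1+\log_2n)\kappa_*$. For every problem (1), the model $\mathcal A_1(\nu r_\infty)\cap\mathcal A_2(\nu r_2/\sqrt n)$ has tightness factor $24\ell^2\nu$.*

**Proof.** By Lemma 1, the model contains $\mathcal F(24\ell^2\nu)$.

Conversely, let $x$ belong to the model. The scenarios for which $x$ has a feasible recourse form a convex set. This set contains the $\ell_1$ ball of radius $\nu r_\infty$ and the $\ell_2$ ball of radius $\nu r_2/\sqrt n$. It therefore suffices to show that the convex hull of these balls contains $\mathcal U$. Let $\zeta\in\mathcal U$ and $z\in\mathbb R^n$, and order the coordinates so that $|z_1|\ge\dots\ge|z_n|$. Summing over dyadic blocks and using $|z_s|\sqrt s\le\|z\|_2$ gives

$$z^\top\zeta\le\sum_{j\ge0:\,2^j\le n}|z_{2^j}|\,h_{2^j}\le\nu\max\big(r_\infty\|z\|_\infty,\ r_2\|z\|_2/\sqrt n\big).$$

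The right-hand side is the support function of that convex hull. □

One rule suffices for the sets of Table 1. Indeed, the AARC over the lifted set $\{\delta\ge0\mid\delta^++\delta^-\in\mathcal U\}$ accepts every plan in $\mathcal A_1(r_1)\cup\mathcal A_2(r_2)$. By Lemma 1, it has tightness factor $\min(r_1/r_\infty,24\ell^2\sqrt n)$, which is at most $24\ell^2\kappa_*$ for those sets.

## 3 A lower bound for all semidefinite models

In this section, $\mathcal F$ refers to Example 1.

**Theorem 1** *There are absolute constants $c,C>0$ with the following property. Let $\mathcal U$ satisfy Assumption 1, let $k\ge1$ be an integer, and let $m\ge C(kn)^{2k+10}$. If a semidefinite model of size $M$ has tightness factor $\kappa$ for the overtime problem with $2m$ resources, then*

$$\kappa\ \ge\ \frac{c\,\kappa_*(\mathcal U)}{n^{3/k}\,\ln^3(mM)}.$$

The proof has three stages. We first factorize the slacks of the adversary's inequalities through small positive semidefinite matrices. We then show that, when the plan uses a random subset of the resources, these matrices are close to squares of polynomials of low degree in the adversary's choice of overloaded resources. From the square roots, we finally extract a quantity that behaves like a decision rule for each resource. This quantity must be tiny in a typical scenario, and large in a scenario slightly correlated with the exposure of the resource. A small model cannot make that transition quickly.

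Matrix inner products and norms are the Frobenius ones.

### 3.1 Factorizing the slacks

The next lemma combines the factorization theorem (Yannakakis 1991, Gouveia et al. 2013, Fiorini et al. 2015) with a rescaling in the spirit of Briët et al. (2015).

**Lemma 2** *Let $\mathcal M$ be a semidefinite model of size $M$, and let $\mathcal X_0\subseteq\mathcal M$ be finite and nonempty. Let $\{\phi_j\}$ be affine functions that are nonnegative on $\mathcal M$ and at most $S$ on $\mathcal X_0$. Then there are positive semidefinite matrices $P_x,Q_j$ of order $d\le M+1$ such that, for all $x\in\mathcal X_0$ and all $j$,*

$$\phi_j(x)=\langle P_x,Q_j\rangle,\qquad \operatorname{tr}P_x\le d,\qquad\operatorname{tr}Q_j\le S.$$

**Proof.** Restrict $(x,x')$ to the affine hull of the feasible pairs, and restrict $\mathcal L$ to the sum of its ranges at feasible pairs. The matrix inequality is now strictly feasible. By conic duality, $\phi_j=\langle\mathcal L,Q'_j\rangle+c_j$ on this affine hull, with $Q'_j\succeq0$ and $c_j\ge0$. Choose a feasible $x'$ for each $x\in\mathcal X_0$, and set $P_x:=\mathcal L(x,x')\oplus1$ and $Q_j:=Q_j'\oplus c_j$.

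Restrict these matrices to the sum of the ranges of the $P_x$, and let $d$ be its dimension. Let $\bar P$ maximize the determinant over the convex hull of the $P_x$. Replacing $P_x$ by $\bar P^{-1/2}P_x\bar P^{-1/2}$ and $Q_j$ by $\bar P^{1/2}Q_j\bar P^{1/2}$, we may assume that $\bar P=I$. First-order optimality gives $\operatorname{tr}(P_x-I)\le0$. Finally, $\operatorname{tr}Q_j=\langle\bar P,Q_j\rangle$ is an average of values of $\phi_j$ on $\mathcal X_0$. □

### 3.2 Extracting squares of low degree

Let $\beta$ be uniform on $\{0,1\}^m$. For a matrix-valued function $H$ of $\beta$, write $\|H\|_{L^2}^2:=\mathbb E\|H(\beta)\|^2$. Let $H^{>D}$ be the part of its Fourier expansion of degree greater than $D$. For $J\subseteq[m]:=\{1,\dots,m\}$, let $E_JH$ be the conditional expectation of $H$ given $\beta_J$.

Fix an integer $L\ge1$, and put $T:=3L^2$ and $D:=9L^3$. A *deletion chain* is a random sequence

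$$[m]=J_0\supseteq J_1\supseteq\dots\supseteq J_T=:J$$

in which each step deletes each remaining element independently with probability $1/T$. Note that $\mathbb P(i\in J)=(1-1/T)^T\ge1/4$.

Lee et al. (2015) used entropy to approximate semidefinite factors by squares of low degree. The idea that smoothing permits an exponentially small error is due to Kothari and Lin (2026); see Pelleriti and Pokutta (2026). The following variant has weaker quantitative bounds than theirs. It has a short proof and provides the pointwise inequality $R\succeq0$ that we need.

**Lemma 3** *Let $Q$ map $\{0,1\}^m$ to positive semidefinite matrices of order $d\le2^L$, with $\operatorname{tr}Q\le S$ everywhere. For each realization of the deletion chain, there are matrix-valued functions $G$ and $R$ of $\beta_J$ such that*

$$E_JQ=GG^\top+R,\qquad R\succeq0,\qquad\mathbb E_\beta\operatorname{tr}R\le S2^{-L}.\tag{7}$$

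*Moreover, on average over the chain,*

$$\mathbb E\,\|G^{>D}\|_{L^2}^2\le S2^{-L}.\tag{8}$$

**Proof.** By scaling, assume that $S=1$. Starting from $R_0:=Q$, we construct positive semidefinite functions $R_j$ of $\beta_{J_j}$ with trace at most one. Given $R_j$, let

$$\mu_j:=\mathbb E_\beta\operatorname{tr}R_j,\qquad H_j:=R_j^{1/2},\qquad\bar H_j:=E_{J_{j+1}}H_j.$$

If $\|\bar H_j\|_{L^2}^2\ge\mu_j/2$, call step $j$ an *extraction* and set

$$R_{j+1}:=E_{J_{j+1}}R_j-\bar H_j^2=E_{J_{j+1}}\big[(H_j-\bar H_j)^2\big]\succeq0.$$

In this case $\mu_{j+1}\le\mu_j/2$. Otherwise, set $R_{j+1}:=E_{J_{j+1}}R_j$, so that $\mu_{j+1}=\mu_j>0$.

We claim that a step of the second kind lowers the potential

$$\Phi_j:=\mathbb E_\beta\operatorname{tr}(A_j\ln A_j),\qquad A_j:=R_j/\mu_j,$$

by more than $1/2$. For $a\ge0$ and $b>0$, the inequality $\ln x\ge1-1/x$ gives

$$a\ln a-a\ln b-a+b\ge(\sqrt a-\sqrt b)^2.$$

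Apply this to each pair of eigenvalues of $A_j(\beta)$ and $A_{j+1}(\beta)$, weighted by the squared inner product of the eigenvectors. Pairs with $b=0$ contribute nothing, because the range of $A_j(\beta)$ lies in that of $A_{j+1}(\beta)$. Since $A_{j+1}=E_{J_{j+1}}A_j$, averaging over $\beta$ yields

$$\Phi_j-\Phi_{j+1}\ \ge\ \|A_j^{1/2}-A_{j+1}^{1/2}\|_{L^2}^2\ \ge\ \frac{\|H_j-\bar H_j\|_{L^2}^2}{\mu_j}\ =\ 1-\frac{\|\bar H_j\|_{L^2}^2}{\mu_j}\ >\ \frac12.$$

The second inequality holds because $\bar H_j$ is the function of $\beta_{J_{j+1}}$ closest to $H_j$.

Jensen's inequality gives $\Phi_j\ge-\ln d$, and $A_j\preceq I/\mu_j$ gives $\Phi_j\le\ln(1/\mu_j)$. While $\mu_j>2^{-L}$, the potential thus stays in an interval of length $2L\ln2<3L/2$. Any $3L$ consecutive steps then contain an extraction, and it follows that $\mu_T\le2^{-L}$.

Let $R:=R_T$. Telescoping gives $E_JQ=R+\sum_jE_J[\bar H_j^2]$, where the sum is over the extractions. Form $G(\beta_J)$ by placing side by side the blocks

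$$2^{-(m-|J|)/2}\,\bar H_j(\beta_J,\beta'),$$

for all extractions $j$ and all $\beta'\in\{0,1\}^{[m]\setminus J}$. If there is no extraction, take $G:=0$. This proves (7).

By Parseval's identity, $\|G^{>D}\|_{L^2}^2\le\sum_{j<T}\|\bar H_j^{>D}\|_{L^2}^2$. The function $H_j$ is determined by $J_0,\dots,J_j$, and $\|H_j\|_{L^2}\le1$. Each of its Fourier coefficients of degree above $D$ survives in $\bar H_j$ with probability at most $(1-1/T)^D\le e^{-3L}$. The expectation in (8) is therefore at most $3L^2e^{-3L}\le2^{-L}$. □

### 3.3 Plans that a small model must reject

Fix $s\in[n]$ and let $q:=\lfloor n/s\rfloor$. Let $\Omega\subset\mathbb R^q$ be $\{\pm e_1,\dots,\pm e_q\}$ or $\{e_1,\dots,e_q\}$; the second choice is used only in Remark 1. View $\Xi:=\Omega^s$ as a subset of $\mathbb R^n$, with $s$ blocks of $q$ coordinates followed by zeros.

Index the resources by pairs $(i,b)\in[m]\times\{0,1\}$, and fix $\omega\ge1$. For $J\subseteq[m]$, $u\in\{0,1\}^m$ and $z=(z_1,\dots,z_m)\in\Xi^m$, define the plan $x(J,u,z)$ as follows.

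- For $i\in J$, resource $(i,u_i)$ has exposure $z_i$ and capacity $\omega$.
- Every other resource has zero exposure and zero capacity.
- The overtime limit is $t:=n^3$.

**Proposition 2** *There are absolute constants $c_0,C>0$ with the following property. Let $n\ge2$, let $\mathcal U$ be any set containing $\Xi$, let $k\ge1$ be an integer, and let $m\ge C(kn)^{2k+10}$. Let $\mathcal Z$ contain at least half of the points of $\Xi^m$. If a semidefinite model $\mathcal M\subseteq\mathcal F(1)$ of size $M$ contains $x(J,u,z)$ for all $J$, all $u$ and all $z\in\mathcal Z$, then*

$$\omega\ \ge\ \frac{c_0\,s}{n^{3/k}\ln^2(mM)}.$$

**Proof.** Suppose that the conclusion fails. Put

$$S:=3nm,\qquad L:=\big\lceil\log_2\big((M+1)\,tSm^4\big)\big\rceil,\qquad\eta_0:=17\omega/s.$$

Since $L=O(\ln(mM))$, a sufficiently small $c_0$ ensures that

$$4L^2\eta_0\le n^{-3/k}/16.\tag{9}$$

We also have $\eta_0\ge1/n$. Together with (9), this gives $\eta_0\le1/2$, $\omega\le s$ and $L^2\le n$.

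For $\beta\in\{0,1\}^m$ and $\zeta\in\Xi$, the affine function

$$\phi_{\beta,\zeta}(Z,w,t):=t+\sum_{(i,b):\,b\ne\beta_i}\big(w_{(i,b)}-Z_{(i,b)}^\top\zeta\big)$$

is nonnegative on $\mathcal F(1)$. Its value at one of our plans is

$$\phi_{\beta,\zeta}(x(J,u,z))=t+\sum_{i\in J:\,\beta_i\ne u_i}(\omega-z_i^\top\zeta)\ \le\ n^3+2nm\ \le\ S.\tag{10}$$

For $z\in\mathcal Z$, Lemma 2 writes this value as $\langle P,Q_\zeta(\beta)\rangle$. Here $P=P_{x(J,u,z)}$, $\operatorname{tr}P\le d\le M+1$ and $\operatorname{tr}Q_\zeta(\beta)\le S$. For $z\notin\mathcal Z$, set $P:=0$. The value (10) depends on $\beta$ only through $\beta_J$, so $Q_\zeta$ may be replaced by $E_JQ_\zeta$.

Now draw independently a deletion chain ending in $J$, and uniform points $u\in\{0,1\}^m$, $z\in\Xi^m$ and $\zeta\in\Xi$. Let $G_\zeta$ and $R_\zeta$ be obtained by applying Lemma 3 to $Q_\zeta$. These functions depend on the chain and on $\zeta$, but not on $u$ or $z$. Define

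$$f(\beta):=P^{1/2}G_\zeta(\beta),\qquad v_i:=\big\langle f(u),\ f(u)-f(u\oplus e_i)\big\rangle,$$

where $\oplus$ now denotes addition modulo two. The quantity $v_i$ is the substitute for a decision rule. It vanishes unless $i\in J$ and $z\in\mathcal Z$. For $z\in\mathcal Z$,

$$\|f(\beta)\|^2=\phi_{\beta,\zeta}(x(J,u,z))-\langle P,R_\zeta(\beta)\rangle.\tag{11}$$

Since $P$ and $R_\zeta$ are positive semidefinite, we always have

$$\|f(u)\|^2\le t,\qquad\|f(u\oplus e_i)\|^2\le t+2n,\qquad\|f(\beta)\|^2\le S.\tag{12}$$

To correlate the scenario with an exposure, let

$$K_\eta(z_i,\zeta):=\prod_{j=1}^s\Big(1-\eta+\eta\,|\Omega|\,\mathbf 1\{z_i\text{ and }\zeta\text{ agree on block }j\}\Big).$$

For $\eta\in[0,1]$, this is the density of the law under which each block of $\zeta$ is copied from $z_i$ with probability $\eta$, and is otherwise uniform. It has mean one in each argument. We study the polynomial

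$$g(\eta):=\frac1m\sum_{i=1}^m\mathbb E\big[K_\eta(z_i,\zeta)\,v_i\big].$$

By (12), $|v_i|\le3t$, and hence

$$|g(\eta)|\le3t\qquad\text{for }0\le\eta\le1.\tag{13}$$

*Step 1: $g$ is large at $\eta_0$.* Let $i\in J$ and $z\in\mathcal Z$. The inequality $\|f(u)-f(u\oplus e_i)\|^2\ge0$, together with (10) and (11), gives

$$2v_i\ \ge\ \|f(u)\|^2-\|f(u\oplus e_i)\|^2\ \ge\ z_i^\top\zeta-\omega-d\operatorname{tr}R_\zeta(u).$$

The event $\{i\in J,\ z\in\mathcal Z\}$ has probability at least $1/8$. Under the density $K_{\eta_0}(z_i,\cdot)$, the mean of $z_i^\top\zeta$ is at least $\eta_0s=17\omega$, whatever $z$ is. Since $R_\zeta(u)$ does not depend on $z$, (7) gives

$$\mathbb E\big[K_{\eta_0}(z_i,\zeta)\,d\operatorname{tr}R_\zeta(u)\big]\le dS2^{-L}\le1/m.$$

Therefore

$$g(\eta_0)\ \ge\ \omega-1/m\ \ge\ 1-1/m.\tag{14}$$

*Step 2: $g$ is tiny near zero.* Fix $\eta\in[0,1/n]$. Then $K_\eta\le(1+2q/n)^s\le e^2<8$, so $\pi_i:=K_\eta(z_i,\zeta)/8$ lies in $[0,1]$. For $\theta\in[0,1]$, draw $\xi\in\{0,1\}^m$ with entries that, given all previous choices, are independent with means $\theta\pi_i$. Put

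$$\psi(\theta):=\mathbb E\big\langle f(u),f(u\oplus\xi)\big\rangle.$$

This is a polynomial of degree at most $m$, and

$$\psi'(0)=-\mathbb E\sum_i\pi_iv_i=-\frac{m\,g(\eta)}8.$$

By (12), $|\psi|\le\sqrt{tS}$ on $[0,1]$. This bound grows only like $\sqrt m$, because the slack (10) grows linearly with the number of selected resources.

Write $\psi=\psi_1+\psi_2$, where

$$\psi_2(\theta):=\mathbb E\big\langle f(u),P^{1/2}G_\zeta^{>D}(u\oplus\xi)\big\rangle.$$

Then $\psi_1$ has degree at most $D$, and $\psi_2$ has degree at most $m$. The law of $\xi$ does not depend on $u$. Hence $u\oplus\xi$ is uniform, and independent of the chain and of $\zeta$. The Cauchy–Schwarz inequality and (8) give

$$|\psi_2(\theta)|\le\sqrt{t\,d\,S2^{-L}}\le m^{-2}.$$

Markov's inequality for polynomials states that a polynomial $p$ of degree $j$ on an interval of length $a$ satisfies $\max|p'|\le(2j^2/a)\max|p|$. Applied to $\psi_1$ and $\psi_2$, it yields

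$$|\psi'(0)|\le2D^2(\sqrt{tS}+1)+2.$$

We have $D^2=81L^6\le81n^3$ and $tS=3n^4m$. Thus, for an absolute constant $C_1$,

$$|g(\eta)|\le C_1n^5/\sqrt m\qquad\text{for }0\le\eta\le1/n.\tag{15}$$

*Step 3: $g$ is close to a polynomial of degree $L$.* We can write $v_i=\langle P,V_i\rangle$, where

$$V_i:=G_\zeta(u)\big(G_\zeta(u)-G_\zeta(u\oplus e_i)\big)^\top.$$

By (7), $\|G_\zeta(\beta)\|^2\le S$ everywhere, so $\|V_i\|\le2S$. We also have $\|P\|\le d$.

Condition on the chain, on $u$, and on all $z_{i'}$ with $i'\neq i$. Then $P$ is a function of $z_i$ alone, and $V_i$ is a function of $\zeta$ alone. The operator with kernel $K_\eta$ is the $s$-fold tensor power of $\Pi+\eta(I-\Pi)$, where $\Pi$ averages over $\Omega$. It therefore equals $\sum_j\eta^j\Pi_j$, for mutually orthogonal projections $\Pi_j$. The coefficient of $\eta^j$ in the conditional expectation of $K_\eta v_i$ is $\langle\Pi_jP,\Pi_jV_i\rangle_{L^2(\Xi)}$.

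By the Cauchy–Schwarz inequality, the absolute values of these coefficients sum to at most $2dS$. After averaging, the same holds for the coefficients of $g$. Let $\tilde g$ consist of the terms of $g$ of degree at most $L$. Then

$$|g(\eta)-\tilde g(\eta)|\le dS2^{-L}\le1/m\qquad\text{for }0\le\eta\le1/2.\tag{16}$$

*Step 4: these properties are incompatible.* By (13) and (16), $|\tilde g|\le4t$ on $[0,1/2]$. Applying Markov's inequality $k$ times gives $|\tilde g^{(k)}|\le4t(4L^2)^k$ on that interval.

Interpolate $\tilde g$ at the $k$ nodes $j/(kn)$, $j=1,\dots,k$. They lie in $[0,1/n]\subseteq[0,\eta_0]$. Each Lagrange basis polynomial has absolute value at most $(kn)^{k-1}$ at $\eta_0$. The interpolation formula with remainder, (15) and (16) now give

$$|\tilde g(\eta_0)|\ \le\ (kn)^k\Big(\frac{C_1n^5}{\sqrt m}+\frac1m\Big)+4t\,(4L^2\eta_0)^k.$$

The first term is at most $1/4$ if $C$ is large enough. The second is at most $1/4$ by (9). However, (14) and (16) give $\tilde g(\eta_0)\ge1-2/m>1/2$, a contradiction. □

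### 3.4 Completing the proof of Theorem 1

It remains to show that most of these plans withstand large perturbations.

**Proof of Theorem 1.** By (4), we may assume that $\kappa\le n$. Let $s$ attain the maximum in (3). Rescaling $\mathcal U$ amounts to a linear change of the variables $Z$ and leaves $\kappa_*$ unchanged, so we may also assume that $h_s=s$.

Take $\Omega=\{\pm e_1,\dots,\pm e_q\}$. By (5), $\Xi\subseteq\mathcal U$. Consequently

$$\sigma:=\max\big(r_\infty,r_2\sqrt{s/n}\big)=s/\kappa_*$$

is at least one. Moreover, $z_i^\top\zeta\le s$ for $z_i\in\Xi$ and $\zeta\in\mathcal U$, and $r_2\le h_n\le nh_s/s=n$.

Fix $\zeta\in\mathcal U$, and let $z_i$ be uniform on $\Xi$. Then $z_i^\top\zeta$ is a sum of $s$ independent centered terms, each at most $\sigma$ in absolute value. Their total variance is at most $r_2^2/q\le2\sigma^2$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$\mathbb E\exp(z_i^\top\zeta/\sigma)\le e^2.\tag{17}$$

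Thus $z_i^\top\zeta>\sigma(2+2\ln m)$ with probability at most $m^{-2}$. The probability that this happens for $n$ or more indices $i$ is at most $\binom mn m^{-2n}\le m^{-n}$.

The set $\mathcal U$ contains a Euclidean $n^{-1/2}$-net with at most $(1+2n^{3/2})^n\le(m/2)^n$ points. Moving $\zeta$ to the net changes $z_i^\top\zeta$ by at most $1\le\sigma$. By a union bound, at least half of the points $z\in\Xi^m$ have the following property: for every $\zeta\in\mathcal U$, fewer than $n$ indices satisfy $z_i^\top\zeta>5\sigma\ln m$. Let $\mathcal Z$ be the set of these points.

Put $\omega:=5\kappa\sigma\ln m$, and let $z\in\mathcal Z$. In any scenario of $\kappa\,\mathcal U$, fewer than $n$ resources of $x(J,u,z)$ need overtime, and each needs at most $\kappa s\le n^2$. Hence $x(J,u,z)\in\mathcal F(\kappa)$, and the model contains this plan. Proposition 2 gives

$$5\kappa\sigma\ln m\ \ge\ \frac{c_0\,s}{n^{3/k}\ln^2(mM)}.$$

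Since $s/\sigma=\kappa_*$, the theorem follows. □

## 4 Implications for linearized robust counterparts

Two choices of $k$ in Theorem 1 are of particular interest. In both, we take the smallest admissible $m$.

**Corollary 1** *Let $\mathcal U$ satisfy Assumption 1.*

1. *Fix $\varepsilon\in(0,1)$, and let $n$ be large enough in terms of $\varepsilon$. For the overtime problem with a suitable $m=n^{O(1/\varepsilon)}$, every semidefinite model with tightness factor at most $n^{-\varepsilon}\kappa_*$ has size at least $\exp(n^{\varepsilon/5})$.*
2. *Fix $a\ge1$. For the overtime problem with a suitable $m=n^{O(\ln n)}$, any tightness factor of a semidefinite model of size at most $m^a$ is at least $c_a\kappa_*/\ln^6n$, where $c_a>0$ depends only on $a$.*

**Proof.** For the first claim, take $k=\lceil12/\varepsilon\rceil$. Theorem 1 gives $\ln^3(mM)\ge c\,n^{3\varepsilon/4}$, while $\ln m=O(\varepsilon^{-1}\ln n)$. For the second claim, take $k=\lceil\ln n\rceil$. Then $n^{3/k}\le e^3$ and $\ln(mM)=O(a\ln^2n)$. □

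With Proposition 1, the second claim determines the best worst-case factor of polynomial-size semidefinite models for (1). It equals $\kappa_*(\mathcal U)$ up to factors that are polylogarithmic in the problem size.

So far the exposures have been decision variables. For the usual approximation schemes, the conclusion also holds when they are data.

**Corollary 2** *Let $\varepsilon$, $n$ and $m$ be as in the first part of Corollary 1. Let $\mathcal U$ be the budgeted set of Table 1, and suppose that $\kappa:=n^{-\varepsilon}\min(\Gamma,\sqrt n)\ge1$. Apply any one of the following schemes of Ardestani-Jaafari and Delage (2019) to the lifted description of $\mathcal U$:*

- *LRC;*
- *MLRC or SDP-LRC, with bounds on the dual variables that depend only on the recourse matrix and recourse costs;*
- *their copositive program with such bounds, with the copositive cone replaced by level $j\le n^{\varepsilon/6}$ of the hierarchy of Parrilo (2000).*

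*Then there are a constant matrix $Z$ and a pair $(w,t)$ such that the scheme rejects $(w,t)$, although $(w,t)/\kappa$ is robustly feasible.*

**Proof.** In maximization form, these schemes are problems (9), (18) and (55) of that paper; for SDP-LRC, see its Corollary 4. Their conic constraints are jointly affine in $(Z,w,t)$ and the auxiliary variables. The accepted triples therefore form a semidefinite model contained in $\mathcal F(1)$. Its size is $(m+n)^{O(j+1)}$, with $j=0$ for LRC, MLRC and SDP-LRC. For large $n$ this is less than $\exp(n^{\varepsilon/5})$, so some $(Z,w,t)\in\mathcal F(\kappa)$ is rejected. By homogeneity, $(Z,w/\kappa,t/\kappa)\in\mathcal F(1)$. □

**Remark 1** *Applications often use the one-sided set $\{\zeta\in[0,1]^n\mid\sum_l\zeta_l\le\Gamma\}$, with $\Gamma\in[n]$. Theorem 1 holds for this set with $\kappa_*$ replaced by $\frac12\min(\Gamma,n/\Gamma)$. To see this, repeat Section 3.4 with $s=\Gamma$, $\Omega=\{e_1,\dots,e_q\}$ and $\sigma=\max(1,2\Gamma^2/n)$. The $s$ terms of $z_i^\top\zeta$ lie in $[0,1]$ and have total mean at most $\Gamma/q\le\sigma$. Hence (17) follows from $e^x\le1+2x$ on $[0,1]$, and the rest of the argument is unchanged. Only plans with zero-one exposures are used.*

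**Remark 2** *A small model must also reject plans whose robustness is easy to verify. Let $\mathcal U=[-1,1]^n$ and $s=n$. Let $\mathcal Z$ consist of the $z$ with $z_i^\top z_{i'}\le2\sqrt{n\ln m}$ for all $i\ne i'$. By Hoeffding's inequality, it contains at least half of $\Xi^m$. These inner products alone show that, for every $A\subseteq[m]$ and $\zeta\in\rho\,\mathcal U$,*

$$\sum_{i\in A}z_i^\top\zeta\le\rho\sqrt n\,\Big(\sqrt{|A|n}+|A|(4n\ln m)^{1/4}\Big).$$

*Fix $\varepsilon\in(0,1/8)$, choose $m$ as in the first part of Corollary 1, and take $\omega=n^{1-\varepsilon}$ and $\rho=n^{1/4-2\varepsilon}$. For large $n$, the right-hand side is at most $n^3+\omega|A|$, so all these plans lie in $\mathcal F(\rho)$. By Proposition 2, no conservative semidefinite model of polynomial size accepts all of them.*

## 5 Conclusions

For every uncertainty set satisfying Assumption 1, lifted affine rules have nearly the best worst-case tightness factor that a compact semidefinite model of (1) can have. This does not conflict with the numerical gains reported for MLRC and SDP-LRC. Our instances have many more resources than uncertain parameters. A guarantee that explains those gains must use properties of the instance that go beyond simple recourse and the shape of $\mathcal U$.

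The result has two limits. First, it concerns a single semidefinite program. It does not cover integer auxiliary variables, other cones, or iterative methods such as column-and-constraint generation. Second, Theorem 1 uses the dependence of $\Psi$ on $x$. Corollary 2 removes this dependence only for schemes that are affine in the data. We leave open whether a model tailored to a given constant $\Psi$ can always do better.

The closest techniques come from the study of extended formulations. Braun et al. (2015) obtained lower bounds for linear programs with polynomial approximation factors. Lee et al. (2015) obtained superpolynomial bounds for semidefinite programs. Kothari and Lin (2026) and Pelleriti and Pokutta (2026) recently reached nearly exponential and exponential bounds, with applications to constant-factor approximation of combinatorial problems. These semidefinite arguments start from a sum-of-squares lower bound or from encodings with bounded independence. Section 3.3 needs neither. It uses the linear growth of the recourse cost to recover a substitute for a decision rule from an arbitrary model. That substitute is then bounded by a univariate polynomial argument, in the manner of Razborov (2003) and Sherstov (2011). The random pair $(J,u)$ plays the role of Sherstov's pattern matrix.

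## Appendix A Proof of Lemma 1

For $p=1$, the set of $\delta$ in (6) is a simplex. Its vertices correspond to the scenarios $0$ and $\pm\theta e_l$, which lie in $(\theta/r_\infty)\mathcal U$. Interpolating their recourse decisions gives a feasible affine rule.

For $p=2$, we use randomized rounding with a union bound over the constraints, as Nemirovski et al. (1999) and El Housni et al. (2021) do for other relaxations. Let $x\notin\mathcal A_2(\theta)$, and drop the argument $x$ from $b$ and $\hat\Psi$. Choose a polytope in $\mathbb R_+^{2n}$ that contains the set of $\delta$ in (6) and lies in the Euclidean ball of radius $2\theta$. No affine rule is feasible at all of its vertices. Farkas' lemma then provides $\lambda\in\mathbb R_+^{\bar m}$ and $\Delta\in\mathbb R_+^{\bar m\times2n}$ such that

$$B^\top\lambda=0,\qquad B^\top\Delta=0,\qquad\|\Delta_{i:}\|_2\le2\theta\lambda_i\ \ \forall i,\qquad\langle\hat\Psi,\Delta\rangle>b^\top\lambda.$$

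Here $\lambda_i$ is the sum of the multipliers of row $i$ over the vertices, and $\Delta_{i:}$ is the corresponding weighted sum of the vertices. This is a solution of the linearized adversarial problem, in which $\Delta$ stands for $\lambda\delta^\top$.

Let $s$ maximize $h_s/\sqrt s$. The $l$-th largest absolute entry of any point of $\mathcal U$ is at most $h_l/l$. Hence

$$r_2^2\le(1+\ln n)\,h_s^2/s\le\ell\,h_s^2/s.\tag{18}$$

Let $\xi=(\xi^+,\xi^-)\in\{0,1\}^{2n}$ have independent entries of mean $\pi:=s/(2n)$. Define

$$\tau:=2\theta\sqrt{2\ell\pi},\qquad\lambda(\xi):=\lambda+\frac{\Delta(\xi-\pi\mathbf 1)}{\tau},\qquad\zeta(\xi):=\frac{\tau\,(\xi^+-\xi^-)}{\pi(1-\pi)}.$$

Then $B^\top\lambda(\xi)=0$. Because $\hat\Psi\mathbf 1=0$, the function $F(\xi):=\lambda(\xi)^\top(\Psi\zeta(\xi)-b)$ has mean $\langle\hat\Psi,\Delta\rangle-b^\top\lambda>0$. We estimate three probabilities.

First, $F_0:=F-\mathbb EF$ has degree at most two. It is a combination of the normalized centered entries of $\xi$ and their pairwise products. These are at most $4n^2$ orthonormal functions, each bounded by $2n$, so $|F_0|\le4n^2\|F_0\|_{L^2}$. If $F_0$ is not identically zero, then

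$$\|F_0\|_{L^2}\le4n^2\,\mathbb E|F_0|=8n^2\,\mathbb EF_0^+\le8n^2\|F_0\|_{L^2}\sqrt{\mathbb P(F_0>0)}.$$

In all cases, $\mathbb P(F>0)\ge1/(64n^4)$.

Second, the inequality $e^{-a}\le1-a+a^2/2$ for $a\ge0$ gives, for every $\alpha>0$,

$$\mathbb E\exp\big(-\alpha\Delta_{i:}(\xi-\pi\mathbf 1)\big)\le\exp\big(\alpha^2\pi\|\Delta_{i:}\|_2^2/2\big).$$

Optimizing over $\alpha$ yields $\mathbb P(\lambda_i(\xi)<0)\le e^{-\ell}$ for each $i$.

Third, $\mathbb E\exp(\|\xi\|_1)\le e^{(e-1)s}$, so $\mathbb P(\|\xi\|_1>2s+\ell)\le e^{-\ell}$.

Since $(\bar m+1)e^{-\ell}=1/(128n^4)$, some $\xi$ satisfies $F(\xi)>0$, $\lambda(\xi)\ge0$ and $\|\xi\|_1\le3\ell s$. The vector $\lambda(\xi)$ certifies that $x$ has no feasible recourse in scenario $\zeta(\xi)$. Finally, $\tau/(\pi(1-\pi))\le8\theta\sqrt{\ell n/s}$. By (5) and (18),

$$\zeta(\xi)\ \in\ 8\theta\sqrt{\ell n/s}\cdot3\ell\cdot\frac{s}{h_s}\,\mathcal U\ \subseteq\ \frac{24\ell^2\sqrt n\,\theta}{r_2}\,\mathcal U.$$

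Therefore $x\notin\mathcal F(24\ell^2\sqrt n\,\theta/r_2)$. □

## References

Ardestani-Jaafari, A., E. Delage. 2016. Robust optimization of sums of piecewise linear functions with application to inventory problems. *Oper. Res.* 64(2) 474–494.

Ardestani-Jaafari, A., E. Delage. 2019. Linearized robust counterparts of two-stage robust optimization problems with applications in operations management. Les Cahiers du GERAD G–2016–69, second revision.

Ben-Tal, A., L. El Ghaoui, A. Nemirovski. 2009. *Robust Optimization*. Princeton University Press.

Ben-Tal, A., A. Goryashko, E. Guslitzer, A. Nemirovski. 2004. Adjustable robust solutions of uncertain linear programs. *Math. Prog.* 99(2) 351–376.

Bertsimas, D., V. Goyal. 2012. On the power and limitations of affine policies in two-stage adaptive optimization. *Math. Prog.* 134(2) 491–531.

Bertsimas, D., D. A. Iancu, P. A. Parrilo. 2011. A hierarchy of near-optimal policies for multistage adaptive optimization. *IEEE Trans. Automat. Control* 56(12) 2809–2824.

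Braun, G., S. Fiorini, S. Pokutta, D. Steurer. 2015. Approximation limits of linear programs (beyond hierarchies). *Math. Oper. Res.* 40(3) 756–772.

Briët, J., D. Dadush, S. Pokutta. 2015. On the existence of 0/1 polytopes with high semidefinite extension complexity. *Math. Prog.* 153(1) 179–199.

Chen, X., Y. Zhang. 2009. Uncertain linear programs: Extended affinely adjustable robust counterparts. *Oper. Res.* 57(6) 1469–1482.

Denton, B. T., A. J. Miller, H. J. Balasubramanian, T. R. Huschka. 2010. Optimal allocation of surgery blocks to operating rooms under uncertainty. *Oper. Res.* 58(4) 802–816.

El Housni, O., A. Foussoul, V. Goyal. 2021. LP-based approximations for disjoint bilinear and two-stage adjustable robust optimization. arXiv:2112.00868.

El Housni, O., V. Goyal. 2021. On the optimality of affine policies for budgeted uncertainty sets. *Math. Oper. Res.* 46(2) 674–711.

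Fiorini, S., S. Massar, S. Pokutta, H. R. Tiwary, R. de Wolf. 2015. Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM* 62(2), Article 17.

Gorissen, B. L., D. den Hertog. 2013. Robust counterparts of inequalities containing sums of maxima of linear functions. *Eur. J. Oper. Res.* 227(1) 30–43.

Gouveia, J., P. A. Parrilo, R. R. Thomas. 2013. Lifts of convex sets and cone factorizations. *Math. Oper. Res.* 38(2) 248–264.

Hanasusanto, G. A., D. Kuhn. 2018. Conic programming reformulations of two-stage distributionally robust linear programs over Wasserstein balls. *Oper. Res.* 66(3) 849–869.

Kothari, Lin. 2026. Report on semidefinite lower bounds for constraint satisfaction problems, revision 3. Cited as described in Pelleriti and Pokutta (2026, Section 1.5).

Lee, J. R., P. Raghavendra, D. Steurer. 2015. Lower bounds on the size of semidefinite programming relaxations. *Proc. 47th ACM STOC*, 567–576.

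Nemirovski, A., C. Roos, T. Terlaky. 1999. On maximization of quadratic form over intersection of ellipsoids with common center. *Math. Prog.* 86(3) 463–473.

Parrilo, P. A. 2000. Structured semidefinite programs and semialgebraic geometry methods in robustness and optimization. Ph.D. thesis, California Institute of Technology.

Pelleriti, N., S. Pokutta. 2026. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578.

Razborov, A. A. 2003. Quantum communication complexity of symmetric predicates. *Izv. Math.* 67(1) 145–159.

Sherstov, A. A. 2011. The pattern matrix method. *SIAM J. Comput.* 40(6) 1969–2000.

Xu, G., S. Burer. 2018. A copositive approach for two-stage adjustable robust optimization with uncertain right-hand sides. *Comput. Optim. Appl.* 70(1) 33–59.

Yannakakis, M. 1991. Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.* 43(3) 441–466.
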